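# A Universal Gumbel Law for Stationary Gaussian Maxima with Single-Path Calibration of Scan Statistics and Application to CNV Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Scan statistics are sometimes calibrated by fitting an extreme value distribution to the observed path, on the grounds that the window statistics are stationary and mixing. Classical theory does not justify this, because the dependence changes with the sample size. We prove that the two properties do suffice in the Gaussian case. The maximum of every mixing triangular array of stationary Gaussian fields is asymptotically Gumbel, with no assumption on the short-range covariance and no extremal index. The Kolmogorov error is at most $C/\log(1/\varepsilon)$, where $\varepsilon$ measures the mixing and $C$ depends only on the dimension. This rate is optimal. For decreasing covariances, a Gumbel limit holds if and only if the covariance at macroscopic lags is negligible compared with the variance of the maximum.

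The proof traps the tail of a block maximum between an exponential and a Gaussian tail. It also shows that one sample path gives a test with asymptotically exact size and oracle power under an unknown covariance. We apply the results to scan windows of arbitrary shape and to two-sample Poisson data with an unknown random distortion of the baseline.

## 1 Introduction

A scan test moves a window over the data and reports the largest value that it sees. To use the test, one needs the null distribution of a maximum of strongly dependent variables. Accurate approximations are available for particular windows and independent noise (Fang and Siegmund 2016; Sharpnack and Arias-Castro 2016). They rest on a detailed description of the scan process near a high peak.

Such a description is often unavailable. In the detection of copy number variation (CNV), tumor and normal reads are modeled as nonhomogeneous Poisson processes (Shen and Zhang 2012), and copy number profiles can contain technical waves of unknown form (Marioni et al. 2007). Duwage and Wu (2026) transform the tumor reads by the empirical distribution of the normal reads. They then fit a generalized extreme value law and an extremal index to the one observed scan path, as Li, Xie and Song (2016) do in other settings. Their argument is that the window counts are stationary and mixing, so the maximum should have an extreme value limit whose constants can be estimated.

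That argument is incomplete. The window counts form a triangular array, and the comparison with independent variables on which the extremal index is based degenerates (Remark 2). The underlying question remains: do stationarity and mixing alone force an extreme value limit?

For a fixed Gaussian sequence, Berman (1964) obtained the Gumbel law under $r(n)\log n\to0$. The standard theory in continuous time adds a power law for the covariance near zero (Pickands 1969; Leadbetter, Lindgren and Rootzén 1983; Piterbarg 1996). For arrays, the closest result is that of Hsing, Hüsler and Reiss (1996), extended to vectors by Hashorva, Peng and Weng (2015). Besides a long-range condition, it assumes that $(1-r_n(j))\log n$ converges for each $j$, and it imposes a summability condition at intermediate lags. Strong dependence produces other limits (Mittal and Ylvisaker 1975; Li and Muirhead 2026).

Our main contribution is to remove every short-range and intermediate-range assumption. Theorem 1 gives the Gumbel law under mixing alone, with an optimal bound that is uniform over all covariances. Theorem 2 shows that the maximum can be normalized by its own mean and variance, and gives a necessary and sufficient condition when the covariance is decreasing. Theorem 3 proves that a critical value estimated from one path is valid.

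The proof uses two convexity properties that act in opposite directions. Ehrhard's inequality keeps the tail of a block maximum from bending downward faster than a Gaussian tail. This side is well known; see Paouris and Valettas (2018) and Chen (2026) for related uses. It allows the tail to bend upward, as a mixture of two exponentials does. Stationarity rules that out, because all peaks have the same height distribution and this distribution is log-concave. Restricting a log-concave density to a cone is also how Baslingker and Krishnapur (2024) obtain log-concavity of largest eigenvalues. The new step is to compare peaks with block maxima, so that the two properties determine the shape of the tail without its being computed.

Section 2 proves the limit theorems and the validity of the calibration. Section 3 treats non-Gaussian data and arbitrary windows, Section 4 treats the two-sample CNV problem, and Section 5 discusses the scope of the results.

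## 2 Methodology

### 2.1 Problem formulation

Let $\{X_t:t\in\mathbb Z^d\}$ be a centered stationary Gaussian field with covariance $r(t)=EX_0X_t$ and $r(0)>0$. The field may depend on $n$ in any way. Write $|t|=\max_i|t_i|$ and
$$Q_n=\{1,\dots,n\}^d,\qquad X(A)=\max_{t\in A}X_t,\qquad M=X(Q_n).$$
For $K\le n$, cut $\{1,\dots,n\}$ into $K$ intervals whose lengths differ by at most one. Their products are the $N=K^d$ *blocks* $B_1,\dots,B_N$.

Let $\Lambda(x)=\exp(-e^{-x})$, let $\Phi$ be the standard normal distribution function, and let $\gamma$ be Euler's constant. In Section 2, the constants $c,C>0$ and those implied by $O(\cdot)$ depend only on $d$, and $C_K$ may also depend on $K$.

**Definition 1.** Two sets are *$\ell$-separated* if, in some coordinate, every point of one exceeds every point of the other by at least $\ell$. The field is *$(n,\varepsilon)$-mixing* if, for all $\varepsilon n$-separated $A,A'\subset Q_n$ and all real levels $u_t$,
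$$\big|P(X_t\le u_t,\ t\in A\cup A')-P(X_t\le u_t,\ t\in A)\,P(X_t\le u_t,\ t\in A')\big|\le\varepsilon.\tag{1}$$

This is an array form of Leadbetter's distributional mixing condition. Every field with range of dependence less than $\varepsilon n$ satisfies it.

We use the following known results.

- **(G1)** If $Y$ is a Gaussian vector and $\mathcal C$ is convex, then $u\mapsto P\{(Y,u)\in\mathcal C\}$ is log-concave (Prékopa 1971; Borell 1974).
- **(G2)** If $f$ is convex, then $u\mapsto\Phi^{-1}(P\{f(Y)\le u\})$ is concave (Ehrhard 1983).
- **(G3)** For centered Gaussian vectors with fixed variances, $P(Y_t\le u_t\text{ for all }t)$ is nondecreasing in the covariances (Slepian 1962).
- **(G4)** Let $Z,Z'$ be jointly standard normal with correlation $\rho$, and let $\varphi,\psi$ take values in $[0,1]$. Then $|\operatorname{Cov}(\varphi(Z),\psi(Z'))|\le|\rho|$. If $0\le\rho\le1/3$, then $E\varphi(Z)\psi(Z')\le\{E\varphi(Z)\,E\psi(Z')\}^{3/4}$. These follow from the inequalities of Gebelein and Nelson (Janson 1997).
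- **(G5)** The finite supremum $M$ of a separable centered Gaussian process with constant variance $\sigma^2$ satisfies $\operatorname{sd}(M)\ge c\sigma/(1+EM/\sigma)$. This follows from Theorem 2.1 of Chernozhukov, Chetverikov and Kato (2014) and Chebyshev's inequality.

### 2.2 An extreme value theorem

In the next three lemmas, $m$ is a sufficiently large integer, $n\ge m^{13}$, and
$$\ell=\lceil n/m^{13}\rceil,\qquad L=m\ell,\qquad T=d\log(n/L).$$
Thus $m^{12}/2\le n/L\le m^{12}$ and $T=12d\log m+O(1)$. Let $Y$ be a stationary Gaussian field with positive variance, and put
$$p(u)=P\{Y(Q_\ell)>u\},\qquad q(u)=P\{Y(Q_L)>u\}.$$
We always assume condition (A) below. Condition (B) is assumed only where stated.

- **(A)** Inequality (1) holds for $Y$, with bound $m^{-20d}$, for all $\ell$-separated subsets of $Q_n$.
- **(B)** If $A,A'\subset Q_n$ are $\ell$-separated cubes of side $\ell$, then $P\{Y(A)>u,\ Y(A')>u\}\le p(u)^{3/2}$ for all $u$.

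Call $t$ a *peak* if it is the lexicographically first maximizer of $Y$ on $\{s:|s-t|\le3\ell\}$. Distinct peaks are more than $3\ell$ apart. Define
$$\nu(u)=P(0\text{ is a peak},\ Y_0>u).$$
This event is given by linear inequalities in $(Y,u)$. By (G1), **the function $\nu$ is log-concave**.

**Lemma 1.** *If $m^{-17d}\le q(u)\le m^{-6d}$, then*
$$L^d\nu(u)=q(u)\{1+O(1/m)\},\qquad p(u)\le Cm^{-d}q(u).$$
*Under (B), the lower bound on $q(u)$ is not needed.*

*Proof.* Tile the $6\ell$-neighborhood of $Q_L$ by $(m+12)^d$ cubes of side $\ell$. A translate of this neighborhood lies in $Q_n$. Let $D$ be the expected number of $\ell$-separated pairs of tiles in both of which $Y$ exceeds $u$. Since $p\le q$, condition (A) gives
$$D\le Cm^{2d}(q^2+m^{-20d})\le Cm^{-d}q.$$
Under (B) we have instead $D\le Cm^{2d}q^{3/2}\le Cm^{-d}q$, using only $q\le m^{-6d}$.

Sites more than $3\ell$ apart lie in $\ell$-separated tiles. Let $H$ count the peaks in $Q_L$ with height above $u$. Each tile contains at most one peak, so $E\binom H2\le D$. Therefore
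$$q\ge P(H\ge1)\ge EH-E\tbinom H2\ge L^d\nu-D.\tag{2}$$

For the other direction, take $s\in\{\ell,L\}$ and suppose that $Y(Q_s)>u$. Let $t^*$ be the first maximizer of $Y$ on the $6\ell$-neighborhood of $Q_s$. If $t^*$ is within distance $3\ell$ of $Q_s$, it is a peak above $u$. Otherwise $Y$ exceeds $u$ at two sites more than $3\ell$ apart. Hence
$$P\{Y(Q_s)>u\}\le(s+6\ell)^d\nu+D.\tag{3}$$
Inequalities (2) and (3) with $s=L$ prove the first claim. The second follows from (3) with $s=\ell$. ∎

The variable $Y(Q_L)$ has no atoms, and its support is an interval that is unbounded above. So for $x>-T$ there is a unique $v(x)$ with $q(v(x))=e^{-T-x}$, and $v$ is continuous and increasing. Set
$$b=v(0),\qquad a=v(1)-v(0),\qquad y(x)=\frac{v(x)-b}{a}.$$
With $z(s)=\Phi^{-1}(1-e^{-s})$, define the nondecreasing functions
$$h(y)=-\log\{n^d\nu(b+ay)\},\qquad g(y)=\frac{\Phi^{-1}(1-q(b+ay))-z(T)}{z(T+1)-z(T)}.$$
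The function $h$ is convex because $\nu$ is log-concave. The function $g$ is concave by (G2).

**Lemma 2.** *For $|x|\le T/3$,*
$$h(y(x))=x+O(1/m),\qquad \frac{d}{dx}g(y(x))=1+O\Big(\frac{1+|x|}{T}\Big),\tag{4}$$
*and*
$$|y(x)-x|\le C(1+x^2)/T.\tag{5}$$
*Under (B), we also have $y(x)\le2x$ for all $x\ge1$.*

*Proof.* For $|x|\le T/3$, the value $q(v(x))$ lies in $[m^{-16d},2^dm^{-8d}]$. Lemma 1 and $(n/L)^d=e^T$ give the first part of (4). Under (B) it holds for all $x\ge1$ as well.

Let $\chi=\Phi'/(1-\Phi)$ be the normal hazard rate. Then $0<\chi'<1$, and $\chi(z(s))^2\ge cs$ for $s\ge1$. Since $z'=1/\chi(z)$,
$$(\log z')'(s)=-\chi'(z(s))/\chi(z(s))^2=O(1/s).$$
The derivative in (4) equals $z'(T+x)/z'(T+\theta)$ for some $\theta\in[0,1]$. This proves the second part of (4), and integration gives
$$g(y(x))=x+O\{(1+x^2)/T\}.$$

Now compare $h$ and $g$ with their chords between $y(0)=0$ and $y(1)=1$. The chord of $g$ is the identity. The chord of $h$ has intercept $O(1/m)$ and slope $1+O(1/m)$. For $x\notin(0,1)$, concavity of $g$ and convexity of $h$ give
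$$g(y(x))\le y(x)\le x+C(1+|x|)/m.$$
For $x\in[0,1]$, they give $x-C/m\le y(x)\le g(y(x))$. This proves (5). Under (B), the upper bound in the display holds for all $x\ge1$, which proves the last claim. ∎

**Lemma 3.** *Let $K\le m$ and $F_j(u)=\exp\{-|B_j|L^{-d}q(u)\}$. For every set $J$ of block indices and all levels $u_j$,*
$$\Big|P\{Y(B_j)\le u_j,\ j\in J\}-\prod_{j\in J}F_j(u_j)\Big|\le C|J|\frac{\log m}{m}.$$

*Proof.* Cut each side of each block into intervals of length $L+\ell$ and a shorter remainder. Keep the first $L$ points of each full interval. Every side has length at least $n/(2m)\ge cm^{11}L$. The products of the kept intervals in $B_j$ therefore form
$$k_j=|B_j|L^{-d}\{1+O(1/m)\}$$
cubes of side $L$. Call their union $B_j^\circ$. The set $B_j\setminus B_j^\circ$ is covered by at most $Ck_jm^{d-1}$ cubes of side $\ell$.

Put $\lambda_j=|B_j|L^{-d}q(u_j)$, and suppose first that $1/m\le\lambda_j\le\log m$ for each $j\in J$. Since $cm^{11d}\le|B_j|L^{-d}\le m^{12d}$, Lemma 1 applies at $u_j$. It gives
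$$P\{Y(B_j\setminus B_j^\circ)>u_j\}\le Ck_jm^{d-1}p(u_j)\le C\lambda_j/m.$$

There are at most $m^{12d}$ kept cubes in all. Any family of two or more of them splits into two $\ell$-separated subfamilies. Repeated use of (A) yields
$$P\{Y(B_j^\circ)\le u_j,\ j\in J\}=\prod_{j\in J}\{1-q(u_j)\}^{k_j}+O(m^{-8d}).$$
Each factor is $e^{-\lambda_j}+O(1/m)$, so the claim holds for these levels.

In particular, it holds for a single block at the two levels where $\lambda_j=1/m$ and $\lambda_j=\log m$. By monotonicity, moving any level outside this range to the nearer endpoint changes both the probability and the product by $O(\log m/m)$. This proves the general case. ∎

The main theorem now follows.

**Theorem 1.** *Let $1/n\le\varepsilon\le1/2$, and let $X$ be $(n,\varepsilon)$-mixing. There are $a>0$ and $b$ such that*
$$\sup_x\big|P(M\le b+ax)-\Lambda(x)\big|\le\frac{C}{\log(1/\varepsilon)}.\tag{6}$$
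*With the same $a$ and $b$, for every $K\le n$,*
$$\sup_{x_1,\dots,x_N}\Big|P\{X(B_j)\le b+a(x_j-\log N),\ j\le N\}-\prod_{j=1}^N\Lambda(x_j)\Big|\le\frac{C_K}{\log(1/\varepsilon)}.\tag{7}$$

*Proof.* Inequality (6) is the case $K=1$ of (7). Put
$$m=\lfloor\varepsilon^{-1/(60d)}\rfloor.\tag{8}$$
We may assume that $m$ is large and $m\ge K$, since otherwise (7) holds by enlarging $C_K$. Then $n\ge m^{60d}$, $\ell\ge\varepsilon n$ and $T\ge c\log(1/\varepsilon)$. Condition (A) holds for $Y=X$. Take the $a$ and $b$ defined before Lemma 2.

Since $|B_j|/n^d=\{1+O(1/m)\}/N$,
$$F_j(b+a\,y(x))=\Lambda(x+\log N)+O(1/m).\tag{9}$$
By (5) and continuity, for a sufficiently small $c$, every $y$ with $|y|\le c\sqrt T$ equals $y(x)$ for some $x$ satisfying
$$|x-y|\le\min\{1,\ C(1+y^2)/T\}.$$
As $\Lambda'(x)\le Ce^{-|x|}$, it follows that
$$|F_j(b+ay)-\Lambda(y+\log N)|\le C_K\frac{(1+y^2)e^{-|y|}}{T}+\frac Cm,\qquad|y|\le c\sqrt T.\tag{10}$$
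At the ends of this interval, $\Lambda(y+\log N)$ is within $C_Ke^{-c\sqrt T}$ of $0$ or $1$. By monotonicity, the left side of (10) is at most $C_K/T$ for all real $y$. Lemma 3 now gives (7). ∎

**Remark 1** (Optimality). Independent normal variables are $(n,1/n)$-mixing. Hall (1979) showed that their maximum has Kolmogorov distance at least $c/\log n$ from $\Lambda$ under every normalization. So the rate in (6) cannot be improved.

**Remark 2** (The extremal index). The proof of Theorem 1 in Duwage and Wu (2026) scans $n_1$ uniform points on a grid of $G\gg n_1^2$ positions. It uses constants with $a\to\infty$ and
$$G\,P\{\operatorname{Bin}(n_1,\omega)>b+ax\}\to e^{-x}.$$
A window can be moved, without losing points, until it starts at a data point. Hence the scan exceeds $b+ax$ with probability at most
$$n_1P\{\operatorname{Bin}(n_1,\omega)>b+ax-1\}=O(n_1/G)\to0.$$
With those constants the limit is degenerate, and the extremal index is zero. The constants in Theorem 1 come from a block maximum instead of a marginal distribution.

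**Remark 3** (Poisson spacings). The proof of Theorem 1 uses the Gaussian law only through (G1), (G2) and the regularity of $q$. These also hold for moving sums of $k$ independent standard exponential variables. Such a variable has a log-concave density and equals the convex function $(Z_1^2+Z_2^2)/2$ of two standard normals. Thus the largest of $n$ consecutive $k$-spacings of a Poisson process is within $C/\log(n/k)$ of a Gumbel law, for every $k\le n/2$. This is the natural scan for deletions.

### 2.3 A necessary and sufficient covariance condition

Let $V=\operatorname{Var}M$. We now replace mixing by the condition
$$|r(t)|\le\varepsilon V\qquad\text{whenever }\varepsilon n\le|t|\le n.\tag{11}$$
The next lemma shows that a small perturbation turns (11) into mixing. It is related to the sprinkled decoupling inequality of Muirhead (2023), with the sprinkling supplied by a stationary Gaussian field.

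**Lemma 4.** *Assume (11) with $V=1$ and $\varepsilon\ge1/n$, and suppose that the integer $m$ in (8) is large. There is a centered stationary Gaussian field $Y$ satisfying (A) and (B) such that $\Delta=\max_{Q_n}|Y_t-X_t|$ has $E\Delta^2\le Cm^{-5}$.*

*Proof.* Let $\xi_s$ be independent standard normals, independent of $X$. Put
$$W_t=\ell^{-d/2}\sum_{s\in t+Q_\ell}\xi_s,\qquad Y=X+m^{-9d}W.$$
For $t\in Q_\ell$, the sum defining $W_t$ is a signed combination of $2^d$ rectangular partial sums in $Q_{2\ell}$. Doob's inequality, applied in each coordinate, gives $E\max_{Q_\ell}W_t^2\le C$. At most $m^{13d}$ translates of $Q_\ell$ cover $Q_n$, so $E\Delta^2\le Cm^{-5d}$.

Let $A,A'\subset Q_n$ be $\ell$-separated. Let $Z_A$ be the sum of the $\xi_s$ over $A+Q_\ell$, scaled to have variance one. The covariance of $Y_t$ with $Z_A$ is the same for all $t\in A$, and its square is
$$m^{-18d}\ell^d/|A+Q_\ell|\ge2^{-d}m^{-31d}\ge m^{-40d}=:\tau^2.$$
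Regression on $Z_A$ shows that $Y|_A$ has the law of $R+\tau Z$. Here $R$ is a centered Gaussian vector and $Z$ is an independent standard normal, added to every coordinate. Likewise $Y|_{A'}$ has the law of $R'+\tau Z'$.

The sets $A+Q_\ell$ and $A'+Q_\ell$ are disjoint. So the covariances of $Y$ between $A$ and $A'$ are those of $X$, and their absolute values are at most $\varepsilon\le\rho\tau^2$, where $\rho=m^{-20d}$.

Define $Y^\pm=(R+\tau Z,\ R'+\tau Z')$, with $R$, $R'$ and $(Z,Z')$ independent and $\operatorname{Corr}(Z,Z')=\pm\rho$. By (G3), the joint probability in (1) for $Y$ lies between its values for $Y^-$ and $Y^+$. Each of these has the form $E\varphi(Z)\psi(Z')$, and $E\varphi(Z)$ and $E\psi(Z')$ are the two marginal probabilities. The first part of (G4) proves (A).

By inclusion and exclusion, the probability that both maxima exceed $u$ is also at most its value for $Y^+$. The second part of (G4), applied to $1-\varphi$ and $1-\psi$, proves (B). ∎

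**Theorem 2.**

*(a) If $1/n\le\varepsilon\le1/2$ and (11) holds, then (6) and (7) hold with*
$$a=\sqrt{6V}/\pi,\qquad b=EM-\gamma a.$$

*(b) Consider a sequence of fields whose covariances $r_n(t)$ are nonincreasing functions of the Euclidean norm of $t$. Let $M_n$ be the maximum of the $n$th field over $Q_n$. Then $(M_n-b_n)/a_n$ converges in law to $\Lambda$ for some $a_n>0$ and $b_n$ if and only if*
$$\sup_{|t|\ge\delta n}r_n(t)=o(\operatorname{Var}M_n)\qquad\text{for every }\delta>0.\tag{12}$$

*Proof.* (a) We may assume that $V=1$ and that $m$ is large. Take $Y$ from Lemma 4, and let $a',b'$ be its constants from Section 2.2. The proof of Theorem 1 used only (A), so (7) and (10) hold for $Y$ with these constants.

Put $G=\{Y(Q_n)-b'\}/a'$. For $x\ge1$, Lemma 2 and a union bound give
$$P(G>2x)\le\lceil n/L\rceil^de^{-T-x}\le2e^{-x}.$$
The distribution function of $G$ is log-concave by (G1), and it is within $C/T$ of $\Lambda$ at $0$ and $1$. Since $\log\Lambda(1)-\log\Lambda(0)>1/2$, we get $P(G\le y)\le e^{y/2}$ for $y\le0$.

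Use these tail bounds for $|y|>c\sqrt T$, and use (10) and Lemma 3 for $|y|\le c\sqrt T$. The result is
$$\int(1+|y|)\,|P(G\le y)-\Lambda(y)|\,dy\le C/T.$$
Hence $EG=\gamma+O(1/T)$ and $\operatorname{Var}G=\pi^2/6+O(1/T)$.

The means of $Y(Q_n)$ and $M$ differ by $O(m^{-2})$, and so do their standard deviations. It follows that $a'=a+O(1/T)$ and $b'=b+O(1/T)$. Also $P(\Delta>1/m)\le Cm^{-3}$. Because $(1+|x|)\Lambda'(x)$ is bounded, replacing $(Y,a',b')$ by $(X,a,b)$ changes the bound in (7) by at most $C_K/T$.

(b) The covariance is nonnegative. Otherwise it would be bounded above by a negative number outside a finite set, and the sum over a large cube would have negative variance. Thus (12) implies (11) for some $\varepsilon_n\to0$ with $\varepsilon_n\ge1/n$. Part (a) proves sufficiency.

For necessity, fix $\delta\in(0,1)$ and let $\bar r_n$ be the supremum in (12). Monotonicity gives
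$$I_n:=\sum_{|s|\le n}r_n(s)\ge c(\delta n)^d\,\bar r_n.$$
Let $\Sigma$ be the sum of the field over $\{1-n,\dots,2n\}^d$, which is a union of $3^d$ translates of $Q_n$. Then $\operatorname{Var}\Sigma\le9^dn^dI_n$, and $\operatorname{Cov}(X_t,\Sigma)\ge I_n$ for $t\in Q_n$. With $Z=\Sigma/\operatorname{sd}(\Sigma)$, we have
$$w_t:=\operatorname{Cov}(X_t,Z)\ge\tau_n:=3^{-d}(I_n/n^d)^{1/2},\qquad t\in Q_n.$$

For $y>0$, the law of $X-yw$ is obtained by weighting that of $X$ by $e^{-yZ-y^2/2}$. If $M_n\le u$, then $\max_{Q_n}(X_t-yw_t)\le u-y\tau_n$. The Cauchy–Schwarz inequality therefore gives
$$P(M_n\le u)\le E\big[\mathbf 1\{M_n\le u-y\tau_n\}e^{-yZ-y^2/2}\big]\le e^{y^2/2}P(M_n\le u-y\tau_n)^{1/2}.$$
Suppose that $\tau_n\ge\kappa a_n$ along a subsequence, for some $\kappa>0$. Taking $u=b_n$ yields $\Lambda(-\kappa y)\ge\Lambda(0)^2e^{-y^2}$ for every $y>0$. This is false for large $y$. Hence $\tau_n=o(a_n)$, and so $\bar r_n=o(a_n^2)$. Finally, convergence in law to $\Lambda$ implies $\liminf\operatorname{Var}(M_n)/a_n^2>0$. This proves (12). ∎

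**Remark 4** (Berman's condition for arrays). For unit variance, (G5) gives $V\ge c/\log n$. So the single condition
$$\sup_{|t|\ge\delta n}|r_n(t)|\log n\to0\qquad\text{for every }\delta>0$$
implies a Gumbel limit. The short-range and summability assumptions of Hsing, Hüsler and Reiss (1996) are needed only to identify the constants.

**Remark 5** (Continuous parameter). Let $X$ be stationary on $\mathbb R^d$ with continuous paths, and let $M$ be its maximum on $[0,1]^d$. Suppose that $|r(t)|\le\varepsilon V$ for $\varepsilon\le|t|\le1$. Apply Theorem 2(a), with $2\varepsilon$, on dyadic grids whose mesh tends to zero. The grid maxima converge in $L^2$, so (6) and (7) hold for $X$. No modulus of continuity is needed.

**Remark 6** (Role of the hypotheses). Let $\xi_i,\xi_i'$ be independent standard normals, and let $n=k(k+1)$. The sequence $X_t=\xi_{t\bmod k}$ has a Gumbel maximum and violates (12), so monotonicity is needed in part (b). For $X_t=\xi_{t\bmod k}+\xi'_{t\bmod(k+1)}$, the average covariance is $O(1/k)=o(V)$. The limit, however, is a sum of two independent Gumbel variables, which is not Gumbel. So the bound in (11) cannot be replaced by a bound on the average.

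### 2.4 Estimation of the critical value from one path

Suppose that the observed scan path is
$$S_t=\mu+X_t+s_t,\qquad t\in Q_n,$$
where the constant $\mu$ and the covariance of $X$ are unknown. The signal $s$ is zero under the null hypothesis. Fix $\alpha\in(0,1)$, and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\mu+M$. This is the critical value of an oracle who knows the null law.

**Algorithm 1** (Single-path calibration).

1. Choose $K$ with $N=K^d\ge4$, and compute the block maxima $S(B_1),\dots,S(B_N)$.
2. For $i=0,1$, let $\hat b_i$ be the block maximum of rank $\lceil N\Lambda(i)\rceil$, counted from the smallest.
3. Let $y_{N,\alpha}$ be the $(1-\alpha)$-quantile of $(\max-\hat b_0)/(\hat b_1-\hat b_0)$ for $N$ independent standard Gumbel variables.
4. Reject if $S(Q_n)>\hat c$, where $\hat c=\hat b_0+y_{N,\alpha}(\hat b_1-\hat b_0)$.

The constant $y_{N,\alpha}\ge1$ does not depend on the data. For a Gumbel sample, $\hat b_i=i+O_P(N^{-1/2})$ and the maximum is a Gumbel variable plus $\log N$. Hence, as $N\to\infty$,
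$$y_{N,\alpha}=\log N+x_\alpha+o(1),\qquad x_\alpha=\Lambda^{-1}(1-\alpha).\tag{13}$$

**Theorem 3.** *Suppose that the fields satisfy the hypothesis of Theorem 1 or of Theorem 2(a), with $\varepsilon=\varepsilon_n\to0$. Let $a_n$ be the corresponding scale constant.*

*(a) For fixed $K$, the size of the test converges to $\alpha$.*

*(b) Let $K\to\infty$ with $K\le\varepsilon^{-1/(60d)}$. Let the signal be arbitrary on $o(N/\log N)$ blocks and zero elsewhere. Then $\hat c\ge c_\alpha-o_P(a_n)$. In particular, the limiting size is at most $\alpha$.*

*(c) If in addition $\log^2K=o(\log(1/\varepsilon))$, then $\hat c=c_\alpha+o_P(a_n)$. The size converges to $\alpha$. For every small $\delta>0$, the power lies, up to $o(1)$, between the powers of the oracle tests of levels $\alpha-\delta$ and $\alpha+\delta$.*

*Proof.* The ratio in step 3 is invariant under location and scale, and it has a continuous law for a Gumbel sample. Part (a) follows from (7) and the continuous mapping theorem.

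For (b) and (c), take $\mu=0$. Under the hypothesis of Theorem 2(a), replace $X$ by the field $Y$ of Lemma 4. This changes $\hat c$ by at most $(1+2y_{N,\alpha})\Delta=o_P(a_n)$, because $\log N\le d\log m$. We may therefore use the notation of Section 2.2. By (6), $c_\alpha=b+a\{x_\alpha+o(1)\}$.

By Lemma 3 and (9), the indicators $\mathbf 1\{Y(B_j)\le v(x-\log N)\}$ have means $\Lambda(x)+O(\log m/m)$ and pairwise covariances $O(\log m/m)$. Chebyshev's inequality shows that their average is
$$\Lambda(x)+O_P\{N^{-1/2}+(\log m/m)^{1/2}\}=\Lambda(x)+o_P(1/\log N),$$
for any bounded deterministic sequence $x$. The signal changes this average by $o(1/\log N)$. Since $\Lambda'$ is positive at $0$ and $1$,
$$\hat b_i=v(x_i),\qquad x_i=i-\log N+o_P(1/\log N),\qquad i=0,1.$$
These $x_i$ lie in $[-T/3,T/3]$ with probability tending to one. Put
$$\hat y=(\hat c-b)/a=y(x_0)+y_{N,\alpha}\{y(x_1)-y(x_0)\}.$$

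Since $y_{N,\alpha}\ge1$ and $h$ is convex, (4) and (13) give
$$h(\hat y)\ge h(y(x_0))+y_{N,\alpha}\{h(y(x_1))-h(y(x_0))\}=x_\alpha+o_P(1).$$
The function $h$ is nondecreasing and, by (4) and (5), converges to the identity on compact sets. Thus $\hat y\ge x_\alpha-o_P(1)$, which proves (b).

In the same way, concavity of $g$ and the second part of (4) give
$$g(\hat y)\le g(y(x_0))+y_{N,\alpha}\{g(y(x_1))-g(y(x_0))\}=x_\alpha+o_P(1)+O_P(\log^2N/T).$$
Under the hypothesis of (c), it follows that $\hat y\le x_\alpha+o_P(1)$. Hence $c_{\alpha+\delta}<\hat c<c_{\alpha-\delta}$ with probability tending to one, and the statements on size and power follow. ∎

**Remark 7** (Choice of the number of blocks). A fixed $K$ requires no knowledge of $\varepsilon$. A slowly growing $K$ recovers the oracle. Part (b) shows that faster growth errs on the conservative side. The reason is the one behind the tolerance limits of Barlow and Proschan (1966): exponential extrapolation overestimates a log-concave tail.

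## 3 Scan Statistics with Arbitrary Windows

Theorem 1 is uniform over covariances, so it combines directly with a Gaussian approximation. Let $\xi_s$, $s\in\mathbb Z^d$, be independent and identically distributed, with mean zero, variance one and a finite exponential moment of $|\xi_s|$. Standardized Poisson or Bernoulli counts are examples. For real weights $w_n$, define
$$S_t=\sum_sw_n(s-t)\xi_s.$$

**Corollary 1.** *Suppose that the support of $w_n$ has diameter $o(n)$ and that*
$$\frac{\|w_n\|_2^2}{\|w_n\|_\infty^2\log^7n}\to\infty.$$
*Then $S(Q_n)$ has a Gumbel limit after affine normalization. For fixed $K$, Algorithm 1 has asymptotic size $\alpha$.*

*Proof.* We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Let $\zeta_1,\dots,\zeta_J$ be independent centered vectors in $\mathbb R^k$, and let $B\ge1$. Suppose that, for every coordinate $j$, every $i$, and $e=1,2$,
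$$\frac1J\sum_iE\zeta_{ij}^2\ge1,\qquad\frac1J\sum_iE|\zeta_{ij}|^{2+e}\le B^e,\qquad E\exp(|\zeta_{ij}|/B)\le2.$$
Then $J^{-1/2}\sum_i\zeta_i$ and the Gaussian vector with the same covariance assign probabilities to each hyperrectangle that differ by at most $C\{B^2\log^7(kJ)/J\}^{1/6}$.

For large $n$, a cube of $J=(2n)^d$ sites contains all the windows. Take
$$\zeta_{st}=\sqrt J\,w_n(s-t)\xi_s/\|w_n\|_2,\qquad B=B_0\sqrt J\,\|w_n\|_\infty/\|w_n\|_2,$$
where $B_0$ is a large constant depending on the law of $\xi_s$. The conditions hold, and the error tends to zero.

The approximating Gaussian field is stationary with range $o(n)$, so it is $(n,\varepsilon_n)$-mixing for some $\varepsilon_n\to0$. The event in (7) is a hyperrectangle. Hence (7) holds for $S$ with error $o(1)$, and both claims follow. ∎

For an unweighted window, the conditions ask only for diameter $o(n)$ and a number of sites much larger than $\log^7n$. The window may be disconnected or fractal, and its shape may change arbitrarily with $n$.

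## 4 Application to Copy Number Variation Detection

### 4.1 Model formulation

We add a random distortion to the two-sample model of Duwage and Wu (2026). The control sample consists of $n_0$ independent points from an unknown distribution $F$ on $[0,1]$ with density $f$. Let $\eta=\eta_n$ be a centered stationary Gaussian process with continuous paths, independent of the controls. Given $\eta$ and the controls, the case points form a Poisson process with intensity
$$n\,f(t)\max\{0,\ 1+\eta(F(t))\}.$$
For $\eta=0$ this is the proportional null model. A nonzero $\eta$ represents waves that affect the two samples differently and should not be reported as CNVs.

Let $\widehat F$ be the empirical distribution function of the controls. For $0\le t\le1-\omega$, put
$$S_t=\#\{\text{case points }x:\ t<\widehat F(x)\le t+\omega\}.$$
We assume that $n_0/n$ is bounded away from zero and infinity and that, for some $\beta>0$,
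$$n^{\beta-1}\le\omega\le n^{-\beta},\qquad E\sup_{[0,1]}|\eta|\le n^{-\beta}.$$
We also assume that the covariance of $\eta$ vanishes beyond a lag $\delta_n\to0$. It is otherwise arbitrary and unknown. The distortion may be much larger than the Poisson noise in a window.

### 4.2 Validity of the test

**Theorem 4.** *Under these assumptions, $(\sup_tS_t-b_n)/a_n$ converges in law to $\Lambda$ for suitable constants $a_n>0$ and $b_n$. For fixed $K\ge4$, Algorithm 1 applied to $K$ equal subintervals of $[0,1-\omega]$ has asymptotic size $\alpha$.*

*Let $c_\alpha$ be the null $(1-\alpha)$-quantile of $\sup_tS_t$. If $K\to\infty$ sufficiently slowly, then $\hat c=c_\alpha+o_P(a_n)$, even when case points are added arbitrarily in an interval of $F$-probability $o(1/K)$.*

*Proof.* Applying $F$ to all points, we may assume that $F$ is uniform. Write $A\doteq A'$ if $A-A'=O_P(n^{-c}\sqrt{n\omega})$ uniformly in the location, for some $c=c(\beta)>0$. In particular, $\log n\doteq0$.

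*Step 1: the case process.* With probability tending to one, $\sup_{[0,2]}|\eta|\le n^{-\beta/2}$, and we work on this event. Construct the case process $\Pi$ from the points of a planar Poisson process of rate $n$ that lie below the graph of $1+\eta$. Then
$$\Pi=\Pi_0+\Pi_+-\Pi_-.$$
Here $\Pi_0$ is homogeneous with rate $n$ and independent of $\eta$. Given $\eta$, the processes $\Pi_\pm$ are Poisson with intensities $n\eta_\pm$. Bernstein's inequality and a union bound over a grid of mesh $1/n$ give, for all intervals $I$ of length at most $2\omega$,
$$(\Pi_+-\Pi_-)(I)-n\int_I\eta=O_P\big(\sqrt{n^{1-\beta/2}\omega\log n}+\log n\big)\doteq0.$$

By Komlós, Major and Tusnády (1975), we may construct independent Brownian motions $W_0,W_1$, independent of $\eta$, such that uniformly on $[0,1]$
$$\Pi_0[0,s]=ns+\sqrt n\,W_1(s)+O_P(\log n),$$
$$\widehat F(s)=s+n_0^{-1/2}\{W_0(s)-sW_0(1)\}+O_P(n^{-1}\log n).$$

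*Step 2: the empirical transformation.* Let $s(t)=\min\{1,\inf\{s:\widehat F(s)>t\}\}$. Write $s=s(t)$ and $s'=s(t+\omega)$. Then $S_t=\Pi[s,s')$ and $\widehat F(s')-\widehat F(s)=\omega+O(1/n)$.

Lévy's modulus of continuity and the expansion of $\widehat F$ give
$$s'-s-\omega=O_P\big(\sqrt{\omega\log n/n}\big)=O_P(\omega n^{-\beta/3}).$$
Replacing $s'$ by $s+\omega$ in $\sqrt n\,W_i(s')$ and in $n\int_s^{s'}\eta$ therefore causes errors that are $\doteq0$. Also $\sqrt n\,\omega W_0(1)\doteq0$. It follows that $S_t\doteq n\omega+X_{s(t)}$, where
$$X_s=n\int_s^{s+\omega}\eta+\sqrt n\,\{W_1(s+\omega)-W_1(s)\}-\frac n{\sqrt{n_0}}\{W_0(s+\omega)-W_0(s)\}.\tag{14}$$

*Step 3: the Gaussian maximum.* The process $X$ is stationary and Gaussian, and its range is at most $\omega+\delta_n$. By Remark 5, its block maxima on $[0,1]$ satisfy (7), with $a_n$ proportional to the standard deviation of its maximum.

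Its variance $\sigma^2$ is at least $n\omega$, and $E(X_s-X_{s'})^2\le Cn^2|s-s'|$ for $|s-s'|\le1$. Dudley's entropy bound gives $E\sup X\le C\sigma\sqrt{\log n}$. By (G5), $a_n\ge c\sqrt{n\omega/\log n}$. Every error that is $\doteq0$ is therefore $o_P(a_n)$.

*Step 4: the blocks.* The function $s(t)$ runs through consecutive control points. Their gaps are $O_P(n^{-1}\log n)$, and the oscillation of $X$ over such a gap is $O_P(\log n)$. Also $\sup_t|s(t)-t|\to0$ in probability. Thus, up to $o_P(a_n)$, the $j$th block maximum of $S-n\omega$ is the maximum of $X$ over an interval whose endpoints tend to $(j-1)/K$ and $j/K$.

Apply (7) with $Kk$ fine blocks. In the limit, the probability that some coarse maximum changes when the fine blocks next to its endpoints are added or removed is $O(K/k)$. Letting $k\to\infty$ shows that the motion of the endpoints is negligible. Hence, for every fixed $K$, the normalized block maxima of $S$ converge jointly to independent Gumbel variables. This proves the first two claims.

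By a diagonal argument, for $K\to\infty$ sufficiently slowly, the normalized block maxima can be coupled with an independent Gumbel sample to within $1/K$, with probability tending to one. The added points affect at most two blocks, again with probability tending to one. They move the ranks in step 2 of the algorithm by at most two. The resulting errors in $\hat b_0$ and $\hat b_1$ are $O_P(a_nK^{-1/2})$, and (13) gives the last claim. ∎

**Remark 8.** The last term in (14) is the error of the empirical transformation, whose treatment Duwage and Wu (2026) leave open. It has the same order as the Poisson noise and cannot be discarded. Algorithm 1 accounts for both this term and the distortion without estimating either. A permutation test is exact when $\eta=0$, but a nonzero $\eta$ destroys the exchangeability on which it relies.

## 5 Summary and Discussion

For Gaussian fields, stationarity and mixing are enough for the Gumbel law. The local covariance affects the location and scale of the maximum but not its limiting shape. Independent variables already attain the worst order of approximation error, and for decreasing covariances condition (12) decides exactly when a Gumbel limit exists.

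This gives a precise form to the proposal of calibrating a scan from a single path. The shape parameter can be fixed at zero, and no extremal index has to be estimated. Two quantiles of the block maxima determine a valid critical value.

The results have limits. We do not give closed forms for the normalizing constants, and the powers of $m$ in the proofs have not been optimized. The bounds are logarithmic, and no numerical study is reported, so finite-sample accuracy remains to be assessed. Sections 3 and 4 require many observations per window. For very small expected counts, the scan statistic remains discrete and a continuous limit need not exist.
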